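# A Short Proof of the Convex Hull Representation of the *at_least* Predicate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yan and Williams listed the facets of the convex hull of the non-negative integer vectors in which at least $m$ of the $n$ components equal $k$. For $1\le m<n$ and $k\ge1$, we prove their theorem by writing a point as the average of the rows of a table. The argument needs no rearrangement inequality, duality or integrality theorem. The statement requires two corrections: the non-negativity constraints must be included, and the hull must be replaced by its closure. We also determine the hull itself. The same table gives all facets when each variable has its own integer bounds, lying strictly on either side of $k$.

**Keywords:** Constraint Satisfaction, *at_least* Predicate, Integer Programming, Facets, Convex Hull, Wrap-around Rule.

## 1. Introduction

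In [9], Yan and Williams studied the predicate

$$at\_least_m\{x_1,\dots,x_n\}=k, \tag{1}$$

which holds when $m$ or more of the non-negative integer variables $x_i$ are equal to $k$. Its 0-1 form is a basic component of integer programming models [5]. Throughout, $k,m,n$ are integers with $k\ge1$ and $1\le m<n$. Write $I=\{1,\dots,n\}$, and let $S$ be the set of solutions of (1). The main theorem of [9] states that the facets of $conv(S)$ are given by

$$\sum_{i\in T}x_i\ge(m-n+|T|)k,\qquad T\subseteq I,\quad |T|>n-m, \tag{2}$$

and that these inequalities describe $conv(S)$.

As printed, this is false, for two reasons illustrated in Section 2. First, (2) does not imply

$$x_i\ge0,\qquad i\in I, \tag{3}$$

although the examples in [9] include these constraints. Second, $conv(S)$ is not closed, so it is not a polyhedron. Let $P$ be the polyhedron defined by (2) and (3). We prove that $P$ is the closure of $conv(S)$, and that (2) and (3) are exactly its facets. We then identify the points of $P$ that are missing from $conv(S)$.

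The excluded parameter values are degenerate. If $m=0$, or if $k=0$ and $m<n$, then $S$ contains all non-negative integer multiples of the unit vectors, and $conv(S)=P=\mathbb R^n_+$. If $m=n$, then $S$ is a single point while $P$ is unbounded, so the theorem fails.

The argument in [9] uses five lemmas, among them a rearrangement inequality and constructions of affinely independent points. It shows that no facet is missing only among inequalities whose coefficients are all non-zero. Complete proofs can be derived from general theory. The polyhedron $P$ is the contrapolymatroid of the supermodular function $T\mapsto k\max(0,m-n+|T|)$, so Edmonds' greedy algorithm and linear programming duality give its vertices [2], [8, Chapter 44]. Alternatively, one can use majorization, as Kim, Tawarmalani and Richard [3] do for permutation-invariant sets. The greedy route yields only the closure, and it still requires an argument for the unbounded directions.

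Our proof is a single explicit construction. Its cyclic filling rule is McNaughton's wrap-around rule [6], also known through Madow's systematic sampling [4]. The closest earlier work in method is that of Zuckerberg [10] and of Bärmann and Schneider [1], who use such layouts in convex hull proofs. The step we add for (1) is to leave one cell of every column free, and to put in it whatever the column still lacks. This treats the bounded and unbounded directions together. No result of these papers is assumed.

Section 2 presents examples. Section 3 proves the theorem, and Section 4 applies the construction to bounded variables. Section 5 concludes.

## 2. Illustrative Examples

Consider $at\_least_2\{x_1,x_2,x_3\}=2$. Here (2) reads

$$x_1+x_2+x_3\ge4,\qquad x_1+x_2\ge2,\qquad x_1+x_3\ge2,\qquad x_2+x_3\ge2.$$

The point $(-1,3,3)$ satisfies all four inequalities, so (3) is needed.

The point $(0,2,3)$ lies in $P$ but not in $conv(S)$, because $(0,2,2)$ is the only point of $S$ with $x_1=0$. It is, however, the limit as $N\to\infty$ of

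$$\Big(1-\frac1N\Big)(0,2,2)+\frac1N(2,2,N+2).$$

The closure is also needed for the statement about facets. The plane $x_1+x_2=2$ meets $conv(S)$ only in the segment from $(2,0,2)$ to $(0,2,2)$.

Now take the point $(1,3,4)$ and a table with four rows. Write the value 2 twice in the first column and three times in each of the others. Move down one row after every entry, returning from the bottom row to the top. These entries are shown in bold. Then use the free cells to bring the column averages to $1,3,4$:

$$\begin{pmatrix}\mathbf 2&\mathbf 2&10\\ \mathbf 2&6&\mathbf 2\\ 0&\mathbf 2&\mathbf 2\\ 0&\mathbf 2&\mathbf 2\end{pmatrix}.$$

Every row lies in $S$, so $(1,3,4)\in conv(S)$. The general proof does the same thing.

## 3. Convex Hull Representation with Unbounded Variables

For $T\subseteq I$, put

$$g_T(x)=\sum_{i\in T}x_i+\sum_{i\notin T}k,\qquad\qquad f(x)=\min_{T\subseteq I}g_T(x)=\sum_{i\in I}\min(x_i,k).$$

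Inequality (2) says that $g_T(x)\ge mk$. For $|T|\le n-m$, the same inequality follows from (3). Hence

$$P=\{x\ge0: f(x)\ge mk\}. \tag{4}$$

**Lemma 1** If $x\ge0$ and $f(x)>mk$, then $x\in conv(S)$.

**Proof:** Choose a positive integer $N$ with $Nf(x)/k-n\ge mN$, and let $a_i=\min(\lfloor Nx_i/k\rfloor,\,N-1)$. Then $a_i\ge N\min(x_i,k)/k-1$, so $\sum_i a_i\ge mN$.

In a table with $N$ rows and $n$ columns, write $k$ in $a_1$ cells of column 1, then in $a_2$ cells of column 2, and so on, moving cyclically to the next row after every entry. Since $a_i<N$, no cell is used twice and every column keeps a free cell. Since $\sum_i a_i\ge mN$, every row receives at least $m$ entries.

Put $Nx_i-ka_i\ge0$ in one free cell of column $i$, and $0$ in its other free cells. The average of the rows is now $x$. Each row is non-negative and has at least $m$ entries equal to $k$. It is therefore a convex combination of the points of $S$ obtained by rounding its fractional entries up or down. □

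**Lemma 2** For each inequality in (2) and (3), some point satisfies it with equality and satisfies all the others strictly.

**Proof:** If no component of $x$ equals $k$, then $\{i:x_i<k\}$ is the only set $T$ that minimizes $g_T(x)$.

For a set $T$ in (2), take $x_i=(m-n+|T|)k/|T|$ for $i\in T$, which lies strictly between $0$ and $k$, and take $x_i=k+1$ otherwise. Then $x>0$, and the minimum is $mk$, attained only at $T$.

For $x_j\ge0$, take $x_j=0$ and $x_i=k+1$ otherwise. The minimum is $(n-1)k\ge mk$. It is attained only at $\{j\}$, which does not occur in (2) because $n-m\ge1$. □

**Theorem 1** Let $k\ge1$ and $1\le m<n$. The closure of $conv(S)$ is $P$, and its facets are exactly those defined by (2) and (3), one for each inequality.

**Proof:** The set $P$ is closed and convex, and it contains $S$ by (4). Conversely, let $x\in P$ and $0<\varepsilon<1$. At the non-negative point $(1-\varepsilon)x+\varepsilon(k,\dots,k)$, every $g_T$ is at least $(1-\varepsilon)mk+\varepsilon nk>mk$. This point lies in $conv(S)$ by Lemma 1, and it tends to $x$ as $\varepsilon\to0$.

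The point $(k,\dots,k)$ is interior to $P$, so $P$ has dimension $n$. Near the point given by Lemma 2, the hyperplane of the chosen inequality lies in $P$ and meets none of the other hyperplanes. So the inequalities define distinct facets. There are no others, since every facet of a polyhedron is defined by one of the inequalities describing it [7, Chapter I.4]. □

This completes the proof of the theorem of [9] in its corrected form. Lemma 1 also tells us which points the closure adds.

**Corollary 1** For $k\ge1$ and $1\le m<n$,

$$conv(S)=\{x\ge0:f(x)>mk\}\ \cup\ H,\qquad\text{where } H=\Big\{x\in[0,k]^n:\sum_{i\in I}x_i=mk\Big\}.$$

**Proof:** The first set lies in $conv(S)$ by Lemma 1. A vertex of $H$ has at least $n-1$ components in $\{0,k\}$. Since the components sum to $mk$, all of them are in $\{0,k\}$ and exactly $m$ equal $k$. Thus $H\subseteq conv(S)$.

Conversely, by (4) it suffices to consider $x\in conv(S)$ with $f(x)=mk$. The function $f$ is concave and is at least $mk$ on $S$. Hence every point of $S$ with positive weight in a representation of $x$ has $f=mk$. Such a point has $m$ components equal to $k$ and the rest zero, so it lies in $H$. Therefore $x\in H$. □

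## 4. Convex Hull Representation with Bounded Variables

Yan and Williams also consider a common upper bound $L$, and leave unequal bounds aside. The table handles both cases. Let $l_i,u_i$ be integers with $0\le l_i<k<u_i$, and let $S'$ be the set of points of $S$ satisfying

$$l_i\le x_i\le u_i,\qquad i\in I. \tag{5}$$

**Theorem 2** For $1\le m<n$ and bounds as above, $conv(S')$ is described by (5) and

$$\sum_{i\in T}\frac{x_i-l_i}{k-l_i}+\sum_{i\notin T}\frac{u_i-x_i}{u_i-k}\ge m,\qquad T\subseteq I. \tag{6}$$

The $2^n$ inequalities (6) define distinct facets. The bounds (5) define facets if and only if $m\le n-2$.

**Proof:** Let $Q$ be the polytope defined by (5) and (6). For $x$ satisfying (5), let $p_i$ be the smaller of the two fractions in (6) that involve $x_i$. Then $0\le p_i\le1$, with $p_i=1$ exactly when $x_i=k$, and (6) is equivalent to $\sum_i p_i\ge m$. Hence $S'\subseteq Q$. Moreover,

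$$x_i=p_ik+(1-p_i)b_i,$$

where $b_i=l_i$ if $x_i\le k$ and $b_i=u_i$ otherwise.

Let $x$ be a vertex of $Q$. It is rational, so we can choose a positive integer $N$ that makes every $a_i=Np_i$ an integer. Then $a_i\le N$ and $\sum_i a_i\ge mN$. Enter the value $k$ cyclically as in Lemma 1, and fill any free cells of column $i$ with $b_i$. The rows lie in $S'$ and their average is $x$. Thus $Q=conv(S')$.

The point $(k,\dots,k)$ is interior to $Q$. Given $T$, choose $x$ with every $p_i=m/n$, taking $x_i<k$ for $i\in T$ and $x_i>k$ otherwise. Only the inequality for $T$ is tight there, so it defines a facet, as in Theorem 1.

Finally, put $x_j$ at one of its bounds and all other components at $k$, so that $\sum_i p_i=n-1$. If $m\le n-2$, only that bound is tight, and it defines a facet. If $m=n-1$, this is the only point of $Q$ at which that bound is tight, so it does not define a facet. □

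For $l_i=0$ and $u_i=L$, the sets $T=I$ and $T=\emptyset$ give Lemmas 6 and 7 of [9]. The sets with $|T|=m$ give

$$(L-k)\sum_{i\in T}x_i-k\sum_{i\notin T}x_i\ge mk(L-k)-(n-m)kL.$$

This agrees with Lemma 8 of [9] when $n=m+1$. For larger $n$ it corrects that lemma, whose inequality is violated by the point equal to $k$ on $T$ and to $L$ elsewhere.

## 5. Conclusion

For $k\ge1$ and $1\le m<n$, the inequalities of Yan and Williams, together with non-negativity, amount to $x\ge0$ and $\sum_i\min(x_i,k)\ge mk$. One cyclically filled table shows that they describe the closed convex hull, and one point for each inequality shows that all of them are facets. The same table describes the hull under integer bounds $l_i<k<u_i$. We have not treated nested *at_least* predicates, the further goal proposed in [9].
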